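# ONE-WAY STREETS, FLOWS AND THE CHINESE POSTMAN

Claude

*Autonomous unpublished manuscript*

The Edmonds–Johnson solution of the Chinese postman problem is extended to lengths which depend on the direction of travel, including one-way streets. In an arbitrary graph with k edges whose two lengths differ, an optimum tour is found in time (k+1)^{O(k²)} times a polynomial. For planar graphs, and graphs on a fixed orientable surface, any number of such edges is allowed at the price of a factor 1+ε. For these graphs and fixed ε, the convex hull of tours is described to within that factor by a linear system of polynomial size. A tour within that factor is found in polynomial time, with exponent independent of ε.

## 1. Introduction

Edmonds and Johnson [5] gave a good algorithm for the undirected Chinese postman problem and described its polyhedron. They also solved the directed problem and the mixed problem with even degrees. The remaining mixed problem is NP-hard, even for planar graphs with unit lengths [15]. It is a special case of the windy problem [13], in which each edge has a length in each direction. Unless P = NP, an extension of their algorithm must therefore limit the asymmetry or give up exactness. We treat both alternatives.

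Gutin, Jones and Sheng [9] showed that the mixed problem with k one-way streets is fixed-parameter tractable. They work on a tree decomposition whose width bound is exponential in k, so the resulting dependence on k is doubly exponential. In Section 4 we reduce this to (k+1)^{O(k²)}, and allow the k edges to be windy. The case k = 0 is the algorithmic theorem of [5].

With no limit on k, the best published guarantee known to us is 3/2, even for planar graphs. It is due to Frederickson [7] for planar mixed graphs, and to Raghavachari and Veerasamy [16, 17] for general mixed and windy graphs. Exact linear descriptions are known for windy graphs which are Eulerian [18] or series-parallel [19]. On a fixed surface, the undirected polyhedron has a description of polynomial size [3, 8]. In Sections 5–7 we obtain the factor 1+ε, for both the polyhedron and the algorithm, on every fixed orientable surface. We do not improve the factor 3/2 for arbitrary graphs.

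## 2. The postman problem with directed lengths

Let G = (N, E) be a connected loopless graph with m ≥ 2 edges. Parallel edges are allowed. Each edge gives two opposite *darts* a and ā, and each dart has a rational length c_a ≥ 0. An edge is *symmetric* if c_a = c_ā, and *asymmetric* otherwise.

A vector indexed by darts is *balanced* if, at every node, the entering and leaving darts have the same sum. A *tour vector* is a balanced integer vector x ≥ 0 with x_a + x_ā ≥ 1 for every edge. By Euler's theorem, these are the traversal counts of the postman tours. Let P be their convex hull, and let OPT be the minimum of cx over P.

A tour vector is a sum of directed cycles, possibly of length two. A cycle all of whose edges occur in other cycles of the sum can be dropped, and this can be repeated until at most m cycles remain. Thus

every tour vector dominates one whose entries are at most m.  (2.1)

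It follows that P is a polyhedron whose recession cone consists of the non-negative balanced vectors.

A one-way street has one dart of infinite length. If C is the sum of the finite lengths, replace infinity by 1 + 2mC. By (2.1), when a finite tour exists, every tour within a factor 2 of the optimum still avoids these darts. So all lengths will be finite.

Our results are the following. Both algorithms are deterministic, and "poly" is a fixed polynomial in the input size.

**Theorem 2.1.** *If G has k asymmetric edges, an optimum postman tour can be found in time (k+1)^{O(k²)}·poly.*

In the next two theorems, G is given with a cellular embedding in the orientable surface of genus γ, and 0 < ε ≤ 1/2.

**Theorem 2.2.** *There is a polyhedron Q such that P ⊆ Q and (1+ε)Q ⊆ P, and Q is a projection of a linear system with m^{O((γ+1)/ε⁴)} variables and constraints.*

**Theorem 2.3.** *A postman tour of length at most (1+ε)OPT can be found in time*

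2^{O((γ+1)ε⁻⁴ log(1/ε))} · m^{O(γ)} · poly.

By [15], the dependence on 1/ε in Theorem 2.3 cannot be made polynomial unless P = NP.

We use the result of [5] in the following form. Given a graph with non-negative lengths and a parity for each node, one can find in polynomial time a shortest edge set whose degrees have these parities, or determine that there is none.

## 3. Circulations and parity

A *circulation* is a real vector f with f_ā = −f_a whose sum over the darts leaving any node is zero. Write u⁺ = max(u, 0), and define

q(u) = (u+1)⁺,  p(u) = min{q(u), max(1, u)}.

At an integer j, p(j) equals j⁺, except that p(0) = 1. The function p is non-decreasing and is linear between consecutive integers. The function q is convex. For all real u and v,

p(u) ≤ q(u) ≤ 2p(u),  p(u+v) ≤ p(u) + v⁺.  (3.1)

Put z(f) = Σ_a c_a p(f_a).

If f is an integer circulation, then (p(f_a)) is a tour vector. Conversely, a tour vector x dominates (p(f_a)) for f_a = x_a − x_ā.

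If f is a real circulation, then z is linear on the circulations lying between ⌊f⌋ and ⌈f⌉. A minimum cost flow computation therefore gives an integer one of no greater cost. Hence

any circulation f yields, in polynomial time, a tour of length at most z(f).  (3.2)

By (2.1), z attains its minimum OPT at an integer circulation with |f_a| ≤ m.

For the exact algorithm we separate parity from flow, as in [5, 18]. A *plan* is a pair (f, I), where f is an integer circulation and I ⊆ E has even degree at every node. For an edge e with dart a, let φ_e(j) = c_a p(j) + c_ā p(−j). The cost of e in the plan is defined as follows:

- φ_e(f_a), if f_a is odd and e ∈ I, or f_a is even and e ∉ I;
- ½(φ_e(f_a − 1) + φ_e(f_a + 1)), otherwise.

The edges of the second kind have even degree at every node. Orienting them along Euler tours gives a circulation w, and the cost of the plan is the average of z(f+w) and z(f−w). So a plan yields a tour of no greater length. Conversely, an integer circulation f together with its odd edges is a plan of cost z(f). The least cost of a plan is therefore OPT.

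For any edge, the cost is c_a f_a whenever f_a ≥ 2. For a symmetric edge, the cost is

c_a max(1, |f_a|) if e ∈ I,  c_a max(2, |f_a|) if e ∉ I.  (3.3)

**Lemma 3.1.** *Suppose there are k ≥ 1 asymmetric edges. There are an optimum plan (f, I), a linear order of N, and a family of initial segments of that order, called level sets, such that:*

(i) *|f_a| ≤ 2k for every dart a;*

(ii) *at most 2k symmetric darts leave any level set, and each of them has f_a ≥ 1;*

(iii) *every symmetric dart with f_a ≥ 2 leaves some level set.*

**Proof.** Among the optimum plans, take one minimizing the sum of (|f_a| − 1)⁺ over the edges. Call a dart *free* if it is symmetric with f_a ≤ 0, or asymmetric with f_a ≤ −3. Raising the flow on a free dart by one increases neither the cost nor this sum.

Call a dart *heavy* if it is symmetric with f_a ≥ 2, or asymmetric with f_a ≥ 3. If a is heavy, then ā is free, and raising the flow on ā lowers the sum. So ā lies on no directed cycle of free darts.

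Order the strong components of the free darts so that no free dart goes to a later component. Refine this to an order of N, and let the level sets be the unions of initial components. Every heavy dart leaves a level set, which proves (iii).

No free dart leaves a level set. So the symmetric darts leaving it have flow at least 1, and the asymmetric ones have flow at least −2. These flows sum to zero. This proves (ii), and it shows that heavy darts have flow at most 2k. All other darts have flow at most 2, which proves (i). ∎

## 4. The cut-chain algorithm

Assume k ≥ 1. As in [9], we fix what happens on the asymmetric edges and solve an undirected problem with prescribed imbalances. We decompose that problem along a chain of minimum cuts. The replacement argument in (4.2) below comes from the treewidth reduction of Marx, O'Sullivan and Razgon [12]. That method needs a chain for every bipartition of the terminals. Here the level sets are nested, so one chain suffices once the order of the terminals has been guessed.

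For R ⊆ N, let G_R consist of the nodes of R and the symmetric edges with both ends in R. For S ⊆ R, let δ_R(S) be the set of edges of G_R with exactly one end in S, and let d_R(S) be its size.

A *subproblem* consists of:

- a set R, and a linearly ordered set B ⊆ R of *terminals*;
- an integer b(v) and a parity τ(v) for each v ∈ R, both zero outside B;
- an integer i ≥ 0.

A *solution* is an integer flow on G_R with net outflows b, together with an edge set I with degree parities τ. Its cost is given by (3.3).

For X ⊆ B put

λ_R(X) = min{d_R(S) : S ⊆ R, S ∩ B = X}.

Let 𝓛 be the family of sets S ⊆ R such that S ∩ B is an initial segment of B and

d_R(S) = λ_R(S ∩ B) ≤ 2k.

This family contains ∅ and R. Since initial segments are nested and d_R is submodular, it is closed under union and intersection.

Minimum cut computations decide, for any nodes u and v, whether some member of 𝓛 contains u but not v. Hence we can find in polynomial time a maximal chain ∅ = C_0 ⊂ C_1 ⊂ … ⊂ C_r = R in 𝓛. Its *pieces* are the sets R_j = C_j − C_{j−1}. Then

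no member of 𝓛 splits a piece,  (4.1)

because if S split R_j, the set (S ∪ C_{j−1}) ∩ C_j would refine the chain.

### 4.1. Algorithm for a subproblem

*Step 1.* If i > 0, go to Step 2. Otherwise, find a flow with outflows b and all values in [−1, 1]. By [5], find I with degree parities τ whose complement in G_R is shortest. Return them, or report failure if either does not exist.

*Step 2.* Find the chain C_0, …, C_r. Let B_j consist of B ∩ R_j and the ends in R_j of the edges in δ_R(R_j). A *state at j* specifies, for each edge of δ_R(C_j), an integer flow in [−2k, 2k] and whether the edge belongs to I.

*Step 3.* For each j, consider every pair of states at j−1 and j which agree on their common edges. The pair determines the outflows and parities still required in G_{R_j}. Solve this subproblem recursively, with terminals B_j and with i−1 in place of i. Do so for every order of B_j extending the order of B ∩ R_j. Give the pair the least cost returned, plus the cost of the edges of δ_R(C_j) − δ_R(C_{j−1}).

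*Step 4.* By a shortest path computation, find a cheapest sequence of agreeing states at 0, …, r. Return the combined solution, or report failure if there is none.

An edge joining two pieces belongs to the cuts δ_R(C_j) for an interval of values of j. It therefore receives one assignment and is charged once. So whatever is returned is a solution.

To solve the postman problem, try every assignment to the asymmetric edges of integer flows in [−2k, 2k] and of membership in I. For each assignment, take R = N and i = 2k+1. Let B be the set of ends of asymmetric edges, try every order of B, and choose b and τ so that a solution completes a plan. Keep the cheapest plan found.

**Proof of Theorem 2.1.** Fix the plan, the node order and the level sets of Lemma 3.1. Call a subproblem *faithful* if:

- b, τ and the order of B are those induced by this plan and this node order;
- every level set S with d_R(S ∩ R) > 0 satisfies d_R(S ∩ R) < λ_R(S ∩ B) + i.

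By (i) and (ii), one of the initial subproblems is faithful and carries the plan's assignment to the asymmetric edges. We show by induction on i that a faithful subproblem returns a solution costing no more than the plan does on G_R.

If i = 0, no level set separates the ends of an edge of G_R. By (iii), the plan has |f_a| ≤ 1 on G_R. By (3.3), Step 1 finds the cheapest solution with this property.

Let i > 0. By (i), the plan defines a state at each j. It suffices to show that the subproblem on R_j given by these states and by the true order is faithful.

Let S be the intersection of R with a level set, and suppose that d_{R_j}(S ∩ R_j) > 0. Put X = S ∩ B and Y = S ∩ B_j. By (ii), the net flow out of S ∩ R_j within G_{R_j} is positive. Flow in G_{R_j} is conserved outside B_j, so Y is neither empty nor all of B_j.

Choose S′ ⊆ R_j attaining λ_{R_j}(Y), and let S″ = (S − R_j) ∪ S′. The sets S and S″ agree on B_j and outside R_j. Hence S″ ∩ B = X and

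d_R(S″) = d_R(S) − d_{R_j}(S ∩ R_j) + λ_{R_j}(Y).  (4.2)

Now X is an initial segment of B, and λ_R(X) ≤ d_R(S) ≤ 2k. Since S″ splits R_j, (4.1) gives d_R(S″) ≥ λ_R(X) + 1. Therefore

d_{R_j}(S ∩ R_j) − λ_{R_j}(Y) ≤ d_R(S) − λ_R(X) − 1 < i − 1.

This completes the induction, so an optimum plan is found.

It remains to count. Since δ_R(R_j) ⊆ δ_R(C_{j−1}) ∪ δ_R(C_j), each level of the recursion adds at most 4k terminals. There are thus always O(k²) terminals, and the new ones can be inserted in the order in (k+1)^{O(k)} ways. There are at most (8k+2)^{2k} states at each j, and the pieces partition R. So the sum of |R| over all subproblems grows by a factor (k+1)^{O(k)} at each of the 2k+1 levels. The number of initial subproblems is also (k+1)^{O(k)}. The stated bound follows. ∎

## 5. Rounding on a surface

From here on G is embedded, with face set F. We represent circulations by face potentials [10] and cut the dual graph into layers as in Baker's method [1]. Solving the layers separately is not enough, since their flows need not fit together and a one-way street may forbid any repair. We shall show that it is enough for them to fit together on average.

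For h: F → ℝ, let (∇h)_a be the value of h on the left of a minus its value on the right. This is a circulation.

Choose a spanning tree of G, and a spanning tree of the dual graph using only the other edges. Exactly 2γ edges belong to neither. Let 𝓗 be the set of integer functions on F with absolute value at most m². Let 𝓖 be the set of integer circulations which vanish on the dual tree and have entries at most 3m² in absolute value. Such a circulation is determined by its values on the 2γ leftover edges, so |𝓖| ≤ (6m²+1)^{2γ}.

Integrating along the dual tree shows that

every integer circulation with |f_a| ≤ m equals g + ∇h for some g ∈ 𝓖 and h ∈ 𝓗.  (5.1)

Fix an integer M ≥ 150. The *depth* of a face is its distance from a root face in the dual graph. For a *shift* s ∈ {0, …, M⁴−1}, let ρ(u) be the distance from the depth of the face u to the set s + M⁴ℤ.

A dart is *inner* if ρ ≥ 1 on both of its faces. It is *marginal* if ρ < M³ on at least one of them. Let

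ω_a = 1 + 2/M if a is marginal,  ω_a = 2/M otherwise.

A dart is marginal for at most 2M³ shifts. Hence

the average of ω_a over all shifts is at most 4/M.  (5.2)

The *inner graph* has node set F and the duals of the inner edges. Each of its components lies within fewer than M⁴ consecutive depths. Deleting the deeper faces and contracting the shallower ones shows that the component is a subgraph of a graph of genus at most γ and diameter at most 2M⁴. A graph of genus γ and diameter D has a tree decomposition of width O((γ+1)D), which can be found in polynomial time [6]. So

the inner graph has a tree decomposition of width O((γ+1)M⁴).  (5.3)

Fix g and s, and put z_0(h) = Σ_{a inner} c_a p(g_a + (∇h)_a). Note that z_0 ignores the darts joining different layers.

**Theorem 5.1.** *Let K be a power of two. Let h_1, …, h_K ∈ 𝓗 have average h̄, and put f̄ = g + ∇h̄. In time polynomial in K, M and the input size, one can find a postman tour of length at most*

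(1 + 4/M) K⁻¹ Σ_t z_0(h_t) + Σ_a ω_a c_a q(f̄_a).  (5.4)

The obstacle is that p is not convex, so averaging can destroy a good solution. For example, the flows +1 and −1 each need one traversal, while their average needs two. Instead of averaging two potentials we alternate between them in wide bands. This is a discrete form of lamination in the calculus of variations [4].

**Lemma 5.2.** *Let h′ and h″ be integer functions on F, and let L be a positive integer. There are 2L explicit integer functions such that a uniformly chosen one, h, satisfies*

E h = (h′+h″)/2,  |h − (h′+h″)/2| ≤ L/2,

E z_0(h) ≤ (1 + 2/L)(z_0(h′) + z_0(h″))/2.

**Proof.** Colour the integers in alternating black and white runs of length L, choosing uniformly among the 2L phases. Define σ: ℤ → ℤ by σ(0) = 0, with σ(j+1) − σ(j) equal to 1 if j is black and to 0 if j is white. Put

h = h′ + σ(h″ − h′).

Exchanging the colours replaces σ(j) by j − σ(j), and always |σ(j) − j/2| ≤ L/2. This gives the first two assertions.

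Fix a dart, and let α ≤ β be its two flows under h′ and h″. Its flow under h is β − X, where X counts the integers of one colour in a fixed interval of β − α consecutive integers. The variables X and β − α − X have the same distribution. By convexity,

E(β − X)⁺ ≤ (α⁺ + β⁺)/2.

It remains to bound the probability that the flow is zero. There is nothing to prove if α = β or if 0 ∉ [α, β]. If exactly one of α and β is zero, the probability is at most 1/2 by symmetry, and this is paid for by p(0)/2.

Finally let α < 0 < β. We claim that the probability that X = β is at most β/L, and we may assume β < L. If X = β, the interval contains no complete run of the counted colour. Nor does it lie inside one run, since β < β − α. So the counted integers form a segment of some length j at the left end and a segment of length β − j at the right end. The number j ∈ {0, …, β} determines the phase. The probability is thus at most (β+1)/(2L) ≤ β/L.

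In every case E p(β − X) ≤ (1 + 2/L)(p(α) + p(β))/2. Multiply by c_a and sum over the inner darts. ∎

**Proof of Theorem 5.1.** We first combine the K potentials into one which is close to h̄. For each dart a, place the weight M⁻⁴ c_a q(f̄_a) on each of its two faces. Let w(u) be the total weight on the face u. Then

W := Σ_u w(u) = 2M⁻⁴ Σ_a c_a q(f̄_a).

Put h_1, …, h_K at the leaves of a complete binary tree, and work toward the root. At a tree node of depth j, combine the potentials of the two children by Lemma 5.2 with L_j = M(j+1)². Put

Λ_j = Π_{i<j} (1 + 2/L_i) ≤ exp(π²/(3M)) ≤ 1 + 4/M.

A tree node ν, of depth j(ν), is *current* if it has a potential h_ν and its parent does not. Summing over the current nodes, define

r = Σ_ν 2^{−j(ν)} h_ν − h̄,

Ψ = Σ_ν 2^{−j(ν)} Λ_{j(ν)} z_0(h_ν) + Σ_u w(u) r(u)².

Initially r = 0, and Ψ is at most the first term of (5.4).

A combination at depth j does not increase the first sum of Ψ in expectation. It changes each r(u) by an amount of mean zero and of absolute value at most 2^{−j}L_j/2. So some phase increases Ψ by at most 4^{−j}L_j²W/4, and we choose such a phase. There are 2^j tree nodes at depth j, and Σ_{j≥0} 2^{−j}(j+1)⁴ = 300. Hence the total increase is at most

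75M²W ≤ M⁻¹ Σ_a c_a q(f̄_a).

The potential H at the root, with r = H − h̄, therefore satisfies

z_0(H) + Σ_u w(u) r(u)² ≤ (1 + 4/M) K⁻¹ Σ_t z_0(h_t) + M⁻¹ Σ_a c_a q(f̄_a).  (5.5)

We next join the layers. Let D(u) be r(u) truncated to the interval [−M², M²], and let χ(u) = min(1, ρ(u)/M³). Define the circulation

f = (1 + 1/M) f̄ + ∇(χD).

Consider a dart a with left face u and right face v. Write f′_a = g_a + (∇H)_a, so that r(u) − r(v) = f′_a − f̄_a.

Truncation is monotone and does not increase distances. So D(u) − D(v) = θ(f′_a − f̄_a) for some θ ∈ [0, 1], and we may take θ = 1 if neither value was truncated. Let κ = min(χ(u), χ(v)). Since |χ(u) − χ(v)| ≤ M⁻³,

f_a = y + (f̄_a/M + ξ),  where y = f̄_a + κθ(f′_a − f̄_a) and |ξ| ≤ 1/M.

By (3.1),

p(f_a) ≤ p(y) + q(f̄_a)/M.

This is where the extra flow f̄/M is needed. If f̄_a ≤ −1, as on the forbidden dart of a one-way street, it absorbs the error ξ at no cost.

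There are three cases for p(y).

- If a is not inner, then κ = 0 and a is marginal. So p(y) ≤ q(f̄_a).
- If a is not marginal and neither value was truncated, then y = f′_a.
- Otherwise, y lies between f̄_a and f′_a. Since p is monotone, p(y) ≤ p(f′_a) + q(f̄_a).

If a value was truncated, then M⁻⁴(r(u)² + r(v)²) ≥ 1. Summing over all darts therefore gives

z(f) ≤ z_0(H) + Σ_u w(u) r(u)² + Σ_a (ω_a − 1/M) c_a q(f̄_a).

By (5.5), this is at most (5.4). Now apply (3.2). ∎

## 6. The postman polyhedron

Let M = max(150, ⌈12/ε⌉). For g ∈ 𝓖, let Q_g be the set of balanced vectors x ≥ 0 for which there are a real function h̄ on F and probability distributions μ_s on 𝓗, one for each shift, such that

2x_a ≥ 1 + g_a + (∇h̄)_a for every dart a,  (6.1)

E_{μ_s} h = h̄ for every shift s,  (6.2)

E_{μ_s} p(g_a + (∇h)_a) ≤ x_a for every shift s and every dart a inner for s.  (6.3)

Let Q be the closed convex hull of the union of the sets Q_g.

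**Proof of Theorem 2.2.** We first bound the size, using the usual linear system on a tree decomposition [11]. For each shift, take the decomposition (5.3). Introduce a variable for the probability of each assignment of values to each bag, and require adjacent bags to give the same distribution on their intersection. Any solution extends to a distribution on 𝓗, by sampling the bags outward from a root bag.

The two faces of an inner dart lie in a common bag. Hence (6.2) and (6.3) are linear in these variables, and Q_g has a system of size m^{O((γ+1)M⁴)}. By Balas [2], the closed convex hull of a union of non-empty polyhedra has a system whose size is at most a constant times their total size. This gives the required bound for Q.

By (2.1) and (5.1), each tour vector dominates a vector (p(g_a + (∇h)_a)) with g ∈ 𝓖 and h ∈ 𝓗. Concentrating every μ_s at h and using (3.1) shows that the tour vector lies in Q_g. So P ⊆ Q.

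Now let x ∈ Q_g, put f̄ = g + ∇h̄, and take any lengths c ≥ 0. By (6.1), q(f̄_a) ≤ 2x_a. By (5.2), some shift s satisfies

Σ_a ω_a c_a q(f̄_a) ≤ (8/M) cx.

Approximate μ_s by distributions with dyadic probabilities, apply Theorem 5.1, and pass to the limit. By (6.3), we obtain

OPT ≤ (1 + 12/M) cx ≤ (1+ε) cx.

This holds for every c ≥ 0. By separation, (1+ε)x dominates a point of P. The difference is non-negative and balanced, so it lies in the recession cone of P. Thus (1+ε)Q_g ⊆ P for every g. Since P is closed and convex, (1+ε)Q ⊆ P. ∎

One may add to this system the inequalities of [5] for the vector (x_a + x_ā − 1). Both inclusions survive, and the linear program then gives OPT exactly whenever all edges are symmetric.

## 7. The approximation algorithm

To keep the exponent independent of ε, we produce the potentials for Theorem 5.1 without solving the system of Section 6. Let M = max(150, ⌈21/ε⌉).

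We first normalize the lengths. Let Z be the minimum of Σ_a c_a q(f_a) over all circulations, which is a linear program. By (3.1), OPT ≤ Z ≤ 2·OPT. If Z = 0, then (3.2) gives an optimum tour. Otherwise, replace each c_a by min(c_a, 3Z). This changes neither OPT nor the length of any tour of new length below 3Z. After scaling, we may assume that

1/2 ≤ OPT ≤ 1 and c_a ≤ 3.

For fixed g and s, and for y with entries in [0, 1], put

Φ_y(h) = z_0(h) + Σ_a ω_a c_a y_a (g_a + (∇h)_a + 1).

On 𝓗, all flows are at most 5m² in absolute value, so |Φ_y| = O(m³).

The next lemma is an approximate form of the local optimality criterion for L-convex functions [14].

**Lemma 7.1.** *In time M^{O((γ+1)M⁴)}·poly, one can find h ∈ 𝓗 such that, for every h\* ∈ 𝓗,*

Φ_y(h) − (2/M) z_0(h) ≤ Φ_y(h\*) + (2/M) z_0(h\*) + 1/M.  (7.1)

**Proof.** A *move* changes each value of h by at most M and stays within 𝓗. The function Φ_y is a sum of terms which depend on one face or on one edge of the inner graph. So dynamic programming on the decomposition (5.3) finds a best move. Start at h = 0, and make best moves as long as they gain at least 1/(4m²M). This stops after O(m⁵M) moves.

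Let h be the final potential, and let h\* ∈ 𝓗. Divide the integers into blocks of length M, with uniformly random phase. For the j-th block, define σ_j by σ_j(0) = 0, with σ_j(i+1) − σ_j(i) equal to 1 if i is in the block and to 0 otherwise.

The functions Δ_j = σ_j(h\* − h) sum to h\* − h. Each of them is a move, and at most 4m² of them are non-zero. Hence

Σ_j (Φ_y(h + Δ_j) − Φ_y(h)) ≥ −1/M.  (7.2)

The linear terms on the left add up to exactly their change from h to h\*.

For the other terms, fix a dart, with flow α under h and flow β under h\*. The non-zero numbers δ_j = (∇Δ_j)_a have the sign of β − α. Their absolute values are the lengths of the *parts* into which the blocks cut a fixed interval of |β − α| integers. Put

S = Σ_j (p(α + δ_j) − p(α)).

We claim that

E S ≤ p(β) − p(α) + (2/M)(p(α) + p(β)).  (7.3)

If α and β are both non-negative or both non-positive, then p is convex between them. So S ≤ p(β) − p(α).

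Suppose α < 0 < β. By the convexity of u⁺, S is at most β plus the number of parts of length |α|. If |α| < M, only the first or the last part can have that length, each with probability 1/M. If |α| = M, the expected number of such parts is (β+1)/M. If |α| > M, there are none. So E S ≤ β + 2β/M.

Suppose β < 0 < α. A part of length ℓ contributes −ℓ if ℓ < α, contributes −α+1 if ℓ = α, and contributes −α if ℓ > α. The total length exceeds α. So S ≤ −α unless some part has length α, and in that case S ≤ −α+1. This event has probability at most 2/M if α < M, and at most 1 ≤ α/M otherwise. So E S ≤ −α + 2α/M.

This proves (7.3). Multiplying by c_a, summing over the inner darts and using (7.2) gives (7.1). ∎

The potentials are now generated by projected gradient steps on y, as in Zinkevich [20]. Put Γ = 24m², and let K be the least power of four with √K ≥ 2mΓM. Carry out the following steps for every g ∈ 𝓖 and every shift, and keep the shortest tour.

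### 7.1. Algorithm for fixed g and s

*Step 0.* Put y¹ = 0 and t = 1.

*Step 1.* Find h_t by Lemma 7.1 with y = y^t. Put

η_a^t = ω_a c_a (g_a + (∇h_t)_a + 1).

*Step 2.* Let y_a^{t+1} be y_a^t + η_a^t/(Γ√K), truncated to [0, 1]. If t < K, increase t by one and return to Step 1.

*Step 3.* Apply Theorem 5.1 to h_1, …, h_K.**Proof of Theorem 2.3.** We have |η_a^t| ≤ Γ. Let μ = 1/(Γ√K). For any u ∈ [0, 1],

(y_a^{t+1} − u)² ≤ (y_a^t − u)² + 2μ η_a^t (y_a^t − u) + μ²Γ².

Summing over t gives Σ_t η_a^t (u − y_a^t) ≤ Γ√K.

Let f̄ be as in Theorem 5.1. The largest value of K⁻¹ Σ_t η_a^t u over u ∈ [0, 1] is ω_a c_a q(f̄_a). Summing over the 2m darts, we get

Σ_a ω_a c_a q(f̄_a) ≤ K⁻¹ Σ_t Σ_a η_a^t y_a^t + 1/M.  (7.4)

By (5.1), some f\* = g + ∇h\*, with g ∈ 𝓖 and h\* ∈ 𝓗, has z(f\*) = OPT. By (3.1) and (5.2), some shift satisfies

Σ_a ω_a c_a q(f\*_a) ≤ (8/M) OPT.

For this g and this shift, (7.1) gives, for every t,

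(1 − 2/M) z_0(h_t) + Σ_a η_a^t y_a^t ≤ (1 + 10/M) OPT + 1/M.

Average over t, and use (7.4) and OPT ≥ 1/2. Then

(1 − 2/M) K⁻¹ Σ_t z_0(h_t) + Σ_a ω_a c_a q(f̄_a) ≤ (1 + 14/M) OPT.

By Theorem 5.1, and since M ≥ 150, the tour found has length at most

(1 + 4/M)(1 + 14/M)(1 − 2/M)⁻¹ OPT ≤ (1 + 21/M) OPT ≤ (1+ε) OPT.

There are m^{O(γ)}M⁴ choices of g and s, and K = O(m⁶M²). The running time therefore follows from Lemma 7.1 and Theorem 5.1. ∎

Two questions remain open here. One is whether the factor in Theorem 2.1 can be reduced to 2^{O(k)}. The other is whether Theorems 2.2 and 2.3 extend to every class of graphs excluding a fixed minor, where face potentials are not available.
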